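# On the Integrality Gap of the 2- and 3-Edge Connected Subgraph Problems at Locally Half-Integer Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-edge connected subgraph problem ($2EC$) asks for a cheapest 2-edge connected spanning multi-subgraph of a complete graph with nonnegative edge costs. Carr and Ravi conjectured that its optimum is within a factor $\frac43$ of the linear programming bound, and proved this when the subtour relaxation has a half-integer optimal solution.

We prove the bound $\frac43$ whenever that relaxation has an optimal solution which is *locally half-integer*. This means that its tight sets can be nested so that the total value between any two sibling sets is a multiple of $\frac12$. Individual edge values may be arbitrary. Under the same assumption we prove the bound $\frac43$ for the 3-edge connected problem, where it is best possible. We also show that the integrality gap of $2EC$ is not attained on any fixed number of vertices. The conjecture for general solutions remains open.

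## 1 Introduction

Consider the complete graph $K_n=(V,E)$ with $n\ge3$ and costs $c\ge0$. For $k=2,3$, the problem $kEC$ asks for a $k$-edge connected spanning multi-subgraph of minimum cost. We write $\delta(S)$ for the set of edges with exactly one end in $S$, $x(F)$ for $\sum_{e\in F}x_e$, and $x(A,B)$ for the total value of the edges between disjoint vertex sets $A$ and $B$. The relaxation $kEC^{LP}$ is

$$\min\{cx:\ x(\delta(S))\ge k\ \text{ for all }\emptyset\ne S\subsetneq V,\ \ x\ge0\}.$$

Its integrality gap $\alpha kEC$ is the supremum of $opt(kEC)/opt(kEC^{LP})$, and $\alpha kEC_n$ is the corresponding value on $n$ vertices.

Adding the equations $x(\delta(v))=2$ to $2EC^{LP}$ gives the subtour relaxation $SEP$ of the Travelling Salesman Problem. We may assume that the costs are metric, and then $opt(2EC^{LP})=opt(SEP)$; see [1, 7]. Carr and Ravi [5] proposed the following bound.

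**Conjecture 1** *$\alpha 2EC\le\frac43$.*

Alexander, Boyd and Elliott-Magwood [1] computed $\alpha2EC_n$ for $n\le10$, and for $n\le14$ at half-integer points. They went on to conjecture that $\alpha2EC$ equals its known lower bound of $\frac65$. The best general upper bound is $\frac32-\varepsilon$ for a very small $\varepsilon>0$, due to Karlin, Klein and Oveis Gharan [11].

Most of the evidence for these conjectures concerns half-integer points. Carr and Ravi [5] proved the bound $\frac43$ for all such points, and Boyd et al. [2] gave a simpler, algorithmic proof. Smaller constants are known for subclasses [3, 8]. Jin, Klein and Williamson [9] obtained $\frac43$ even for tours, at half-integer *cycle cut* points, whose tight sets can be built up by merging two at a time.

For $3EC$, the union of a tour and a spanning tree gives the bound $\frac53$ [7]. The bound $1+\frac3k$ of Kumar and Swamy [13] for odd $k$ helps only when $k$ is larger. Fu, Klein and Koh [6] study the conjecture that every fractionally $k$-edge connected graph is a convex combination of $(k-1)$-edge connected graphs, and prove it for $k=3$. The open case $k=4$ would give $\alpha3EC=\frac43$.

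In this paper we show that half-integrality is needed only after tight sets have been shrunk. Let $x$ lie in the $SEP$ polytope, and call $S$ *tight* if $x(\delta(S))=2$. A *hierarchy* for $x$ consists of a vertex $r$ and a laminar family $\mathcal H$ of tight subsets of $V\setminus\{r\}$ which contains $V\setminus\{r\}$ and all its singletons. The *children* of $S\in\mathcal H$ are the maximal members of $\mathcal H$ properly contained in $S$. We call $x$ **locally half-integer** if it has a hierarchy in which

$$2x(A,B)\in\mathbf Z\quad\text{whenever $A$ and $B$ are distinct children of the same set.}\tag{1}$$

Every half-integer point has this property. So does every cycle cut point, whatever its values, since $x(A,B)=1$ if $A$ and $B$ are the only children of a set. The two kinds of structure may also be nested in each other to any depth.

For a small example that is not half-integer, take the extreme point on eight vertices with value $1$ on $12,34,56,78$, value $\frac23$ on $13,57,48$, and value $\frac13$ on $24,68,25,27,16,36$. A suitable hierarchy has $r=1$ and non-singleton sets $\{3,4\}$, $\{5,6\}$, $\{7,8\}$, $\{5,\dots,8\}$, $\{3,\dots,8\}$ and $\{2,\dots,8\}$.

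In Section 3 we prove the bound $\frac43$ for both $2EC$ and $3EC$ at every locally half-integer optimum. This falls short of Conjecture 1, and it does not decide the $\frac65$ conjecture. We also prove that $\alpha2EC_n<\alpha2EC$ for all $n$, so no extension of the tables in [1] will contain the true gap. Section 2 develops the tools.

Several ingredients are borrowed. Hierarchies of tight sets are used for rounding in [9, 10], and we work down the hierarchy as in [9]. Lemma 3 extends the theorem of Carr and Ravi, using the splitting step of [2, 5] and gluing along 3-edge cuts as in [3]. Giving every vertex two entering arcs is an idea used in [12].

## 2 Decomposing a Point Along Its Tight Sets

Fix a locally half-integer point $x$ and a hierarchy satisfying (1). If the union of at least two, but not all, children of some set is tight, we add it to $\mathcal H$. This preserves (1), so we may assume that no such union is tight.

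For $S\in\mathcal H$ with $|S|\ge2$, form a multigraph $G_S^+$ whose vertices are the children of $S$ and the set $V\setminus S$, with $2x(A,B)$ edges between $A$ and $B$. These multiplicities are integers, by (1) and the tightness of the children. The graph $G_S^+$ is 4-regular and 4-edge connected. Let $G_S$ be obtained by deleting the vertex $V\setminus S$. We call $S$ *binary* if it has two children and *large* otherwise.

**Lemma 2** *If $S$ is binary with children $A$ and $B$, then $x(A,B)=x(A,V\setminus S)=x(B,V\setminus S)=1$. If $S$ is large, then $G_S$ is simple and 3-edge connected, four of its vertices have degree 3, and the others have degree 4.*

**Proof** The first statement follows from the three degree equations of $G_S^+$.

Let $S$ be large. All cuts of $G_S^+$ are even, so by our assumption every cut with at least two vertices on each shore has at least six edges. In particular $G_S^+$ has no parallel edges, and $V\setminus S$ has four distinct neighbours. Any cut of $G_S$ has a shore containing at most two of these neighbours. If that shore is a single vertex, the cut has at least three edges. Otherwise it has at least $6-2$ edges. □

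The four children of degree 3 of a large set are its *corners*. Each is joined to $V\setminus S$ by edges of total value $\frac12$.

For every $S\in\mathcal H$ with $|S|\ge2$ we divide $\delta(S)$ into two **sides**, each of value 1. If $S$ is binary, we divide the edges according to the child they meet. If $S$ is large, one side consists of the edges meeting two fixed corners, and the other of the edges meeting the other two. The sides of a child need not be related in any way to the structure of its parent, and this is the main difficulty.

We first study the graphs $G_S$ on their own.

**Lemma 3** *Let $G$ be a loopless 3-edge connected multigraph with all degrees 3 or 4, and with at most four vertices of degree 3. Then $G$ has a random 2-edge connected spanning subgraph which contains each edge with probability exactly $\frac23$.*

**Proof** We use induction on the number of vertices plus edges. Since edges can always be added, it suffices to obtain probabilities at most $\frac23$. If $G$ is 4-regular, then it is 4-edge connected, and we delete any edge and apply induction. So assume that some vertex has degree 3.

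If $G$ has two vertices, choose two of its three edges uniformly. If it has three vertices, it is a triangle with two doubled edges. We then take a uniformly random triangle with probability $\frac23$, and both parallel pairs with probability $\frac13$. Now assume that $G$ has at least four vertices.

*Case 1: some 3-edge cut has at least two vertices on each shore.* Each shore contains an odd number of vertices of degree 3, so induction applies to both graphs obtained by shrinking a shore. In either random subgraph the shrunk vertex has degree at least 2 and expected degree 2. Hence exactly one edge of the cut is missing,t and it is uniformly distributed. Couple the two subgraphs so that they miss the same edge, and take their union. Both shores induce connected subgraphs, so every cycle of either subgraph extends to a cycle of the union. The union is therefore 2-edge connected.

From now on there is no such cut. It follows that every vertex of degree 3 has three distinct neighbours.

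*Case 2: a vertex $v$ of degree 3 has edges $a,b,c$, where $a$ and $b$ lead to vertices of degree 4.* Form $G_a$ by deleting $v$ and joining the other ends of $b$ and $c$ by a new edge $f$. The number of vertices of degree 3 is unchanged.

We claim that $G_a$ is 3-edge connected. If $f$ crosses a cut of $G_a$, place $v$ with the other end of $a$; this gives a cut of $G$ of the same size. If $f$ does not cross, place $v$ with the ends of $f$; this adds at most the edge $a$. Thus a cut of $G_a$ with at most two edges would give a 3-edge cut of $G$ containing $a$, with at least three vertices on the shore of $v$. The other shore would then consist only of the other end of $a$, which has degree 4. This proves the claim.

Apply induction to $G_a$. If $f$ is chosen, replace it by $b$ and $c$; otherwise add $a$ and $b$. The result is 2-edge connected and contains $a,b,c$ with probabilities $\frac13,1,\frac23$. Interchanging $a$ and $b$ gives probabilities $1,\frac13,\frac23$. We use the two constructions equally often.

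*Case 3: every vertex of degree 3 has at least two neighbours of degree 3.* Then there are four such vertices, and they lie on a cycle $v_1v_2v_3v_4$. Exactly one chord would create a 2-edge cut. With two chords $G=K_4$, and we take a uniformly random Hamiltonian cycle. So assume there is no chord. Let $R$ be the set of remaining vertices, and let $e_i$ join $v_i$ to $R$.

Suppose first that $|R|\ge2$. Shrinking the cycle gives a 4-regular 4-edge connected graph. Let $d(X)$ denote the size of the cut of $X$ in $G[R]$. If a nonempty $X\subsetneq R$ meets $j$ of the edges $e_i$, it follows that $d(X)\ge\max(j,4-j)$.

Add to $G[R]$ an edge $f_{12}$ joining the ends of $e_1,e_2$, and an edge $f_{34}$ joining the ends of $e_3,e_4$. The resulting graph $G'$ is 4-edge connected unless some $X$ with $d(X)=2$ meets exactly $e_1,e_2$. Similarly, the pairing $\{e_1,e_4\},\{e_2,e_3\}$ works unless some $Y$ with $d(Y)=2$ meets exactly $e_1,e_4$. If both sets existed, each of the four regions determined by $X$ and $Y$ would meet exactly one $e_i$. This would give $12\le2(d(X)+d(Y))=8$. So, after relabelling, $G'$ is 4-edge connected, and hence loopless.

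With probability $\frac13$ each, apply induction to one of the following graphs, keep the chosen edges of $G[R]$, and add the listed edges:

- $G'$, adding $e_1,v_1v_2,e_2$ and $e_3,v_3v_4,e_4$;
- $G'-f_{34}$, adding $e_1,v_1v_4,v_4v_3,v_3v_2,e_2$;
- $G'-f_{12}$, adding $e_3,v_3v_2,v_2v_1,v_1v_4,e_4$.

In each case we have inserted the available new edges, if they were absent, and then subdivided them. So the result is 2-edge connected. Every edge outside $G[R]$ occurs in two of the three lists. If $|R|=1$, the three lists alone give the required subgraphs. □

**Lemma 4** *Let $G$ be as in Lemma 3. At some of its vertices, let the incident edges be divided into two nonempty classes. The random subgraph in Lemma 3 can be chosen so that each such vertex lies, with probability at least $\frac23$, on a cycle using one edge from each of its classes.*

**Proof** If a class consists of one edge, the required cycle exists whenever that edge is chosen. So consider the vertices $v$ with two classes of size two.

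Replace each such $v$ by a path $v_0,\dots,v_m$ of doubled edges, attaching one class to $v_0$ and the other to $v_m$. Each replacement preserves 3-edge connectivity, since if a parallel pair were a cut, then a class at $v$ would have been a cut before. Apply Lemma 3 to the new graph and shrink the paths again. This gives a random 2-edge connected spanning subgraph of $G$ with the required edge probabilities.

Let $q$ be the probability that $v$ has no cycle of the required kind. In that event $v_0$ and $v_m$ are joined only through their path, so all $2m$ of its edges were chosen. In any event, at most one parallel pair is entirely absent. Therefore

$$\tfrac43m\ \ge\ 2mq+(m-1)(1-q),\qquad\text{that is,}\qquad q\le\frac{m/3+1}{m+1}.$$

Let $m\to\infty$ and take a convergent subsequence of the distributions on subgraphs of $G$. □

The next lemma is used at binary sets. It makes no assumption on the correlation between $u$ and $v$.

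**Lemma 5** *Let $F$ be a set of edges with $x(F)=1$, and let $a,b:F\to\{0,1\}$ satisfy $\lambda=x(a^{-1}(1))\le\frac12$ and $\mu=x(b^{-1}(1))\le\frac12$. Let $\mathcal G$ be an event of probability $\frac23$ on which random bits $u,v$ are defined, with*

$$\Pr(\mathcal G,\ u=1)\le\tfrac43\lambda,\qquad \Pr(\mathcal G,\ v=1)\le\tfrac43\mu.$$

*We can choose one random edge $f\in F$ when $\mathcal G$ occurs, and two random edges $f,f'\in F$, possibly equal, when it does not, so that each $e\in F$ is chosen $\frac43x_e$ times in expectation and*

$$\Pr(\mathcal G,\ a(f)=u)+\Pr(\overline{\mathcal G},\ a(f)\ne a(f'))\ge\tfrac23,$$

$$\Pr(\mathcal G,\ b(f)=v)+\Pr(\overline{\mathcal G},\ b(f)\ne b(f'))\ge\tfrac23.$$

**Proof** Assume that $\lambda\ge\mu$, and let $x_{ij}$ be the total value of the edges with $(a,b)=(i,j)$. Choose a pair of label types from

$$\{11,00\},\qquad\{10,01\},\qquad\{10,00\},\qquad\{00,00\}$$

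with probabilities $2x_{11}$, $2x_{01}$, $2(\lambda-\mu)$ and $1-2\lambda$. Then choose an edge of each of the two types in proportion to $x$. Every edge $e$ occurs $2x_e$ times in expectation.

Scale this distribution of pairs to total mass $\frac23$. The pairs with different $a$-labels have mass $\frac43\lambda$. They include the pairs with different $b$-labels, which have mass $\frac43\mu$. Reserve mass $\frac13$ for use on $\overline{\mathcal G}$, taking first the pairs with different $b$-labels and then the other pairs with different $a$-labels. The second terms in the two required inequalities are then

$$m_a=\min(\tfrac13,\tfrac43\lambda),\qquad m_b=\min(\tfrac13,\tfrac43\mu).$$

The members of the remaining pairs form a measure $y$ on $F$ of mass $\frac23$, which we use on $\mathcal G$. This gives the required expectations. It remains to couple $y$ with $(u,v)$ so that the masses of $\{a(f)\ne u\}$ and $\{b(f)\ne v\}$ are at most $m_a$ and $m_b$.

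We have $y(a^{-1}(1))=\frac43\lambda-m_a\le m_a$, and similarly for $b$. Hence

$$|\Pr(\mathcal G,u=1)-y(a^{-1}(1))|\le m_a,\qquad |\Pr(\mathcal G,v=1)-y(b^{-1}(1))|\le m_b.\tag{2}$$

If $\mu\le\frac14$, then $b=0$ on the support of $y$, and every coupling satisfies the bound for $b$. By (2), a maximal coupling of $a(f)$ and $u$ satisfies the bound for $a$.

If $\mu>\frac14$, then $m_a=m_b=\frac13$. By convex separation it suffices to show that, for all $w_1,w_2\ge0$, some coupling has cost at most $(w_1+w_2)/3$, where mismatches in $a$ and $b$ cost $w_1$ and $w_2$. By transportation duality, the minimum cost equals the largest difference between the integrals, under our two measures on $\{0,1\}^2$, of a function

$$c_0+c_1i+c_2j+c_3|i-j|\qquad\text{with}\quad |c_1|+|c_3|\le w_1,\quad |c_2|+|c_3|\le w_2.$$

Both measures have mass $\frac23$. By (2), the difference is at most $\frac13|c_1|+\frac13|c_2|+\frac23|c_3|\le(w_1+w_2)/3$. □

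Now let $S$ be large. For an edge $h=AB$ of $G_S$, let $E_h$ be the set of edges of $K_n$ between $A$ and $B$, so that $x(E_h)=\frac12$. We must select an actual edge from each $E_h$.

**Lemma 6** *Let $S$ be large. Let $\mathcal G$ be an event of probability $\frac23$ on which random edges $e_0,e_1$ are defined, one in each side of $S$, with $\Pr(\mathcal G,e_i=e)\le\frac43x_e$ for all $e$ and $i$. We can choose random representatives $\varphi(h)\in E_h$, with $\Pr(\varphi(h)=e)=2x_e$, so that every child $A$ with $|A|\ge2$ always satisfies one of the following:*

1. *both sides of $A$ contain a representative;*
2. *$\mathcal G$ occurs, and the side of $A$ without a representative contains $e_0$ or $e_1$.*

**Proof** Start with $p=2x$ on the union of the sets $E_h$, and $p=0$ elsewhere. For each side $Y$ of a child we have

$$p(Y)=2-2x(Y\cap\delta(S))\ge1,\tag{3}$$

and $p(Y)=2$ if the child is not a corner. Say that $h$ is *open at $A$* if the support of $p$ in $E_h$ meets both sides of $A$. Call $A$ *active* if at least two edges are open at $A$.

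Suppose there is a nonzero vector $d$, supported on the support of $p$, with $d(E_h)=0$ for all $h$ and $d(Y)=0$ for all sides of active children. Replace $p$ by a random endpoint of the segment $\{p+td:p+td\ge0\}$, with probabilities that preserve the mean. Repeat this as long as possible, independently of $\mathcal G,e_0,e_1$. The support shrinks at each step, so the process stops.

Consider a non-singleton child at the first moment when it is not active. Equation (3) still holds, and at most one edge is open at the child. Hence each of its sides contains the entire support of $p$ in some $E_h$. This remains true afterwards, so the child will satisfy condition 1.

When the process stops, call $h$ *undecided* if the support of $p$ in $E_h$ has more than one element. Once the equations $d(E_h)=0$ are imposed, each active child contributes at most one further independent equation. Thus

$$\sum_h\bigl(|\operatorname{supp}(p)\cap E_h|-1\bigr)\ \le\ \#\{\text{active children}\}\ \le\ \#\{\text{undecided edges}\}.$$

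The second inequality holds because an undecided edge is open at no more than two children. Equality must therefore hold throughout. So each undecided edge has exactly two possible representatives and is open at both ends, and the undecided edges form vertex-disjoint cycles of $G_S$ on the active children.

If an active child is not a corner, its two open edges contribute less than 2 to each side. Since both sides have $p$-value 2, condition 1 is already guaranteed.

Let $A$ be an active corner. Its third edge is decided and lies in one side; call the other side $Y_A$. By (3), the probabilities under $p$ that its two open edges miss $Y_A$ sum to

$$\omega_A=2x(Y_A\cap\delta(S))\le1.$$

Condition 1 fails at $A$ only if both edges miss $Y_A$.

For each cycle, choose a uniform point on a circle of length 1. For each edge $h$ of the cycle, divide the circle into two arcs whose lengths are the two positive values of $p$ in $E_h$. The arc containing the point determines $\varphi(h)$. We may rotate each of these divisions without changing the marginals.

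At a corner $A$, the two arcs corresponding to a miss are disjoint when the relative rotation of the two divisions lies in a certain interval $I_A$ of length $1-\omega_A$, modulo 1. In general, their overlap is at most the distance of that rotation from $I_A$. The only restriction on the relative rotations is that their sum around the cycle be an integer. If the cycle contains a child that is not a corner, the rotation there is unrestricted, and we avoid all failures.

There is at most one cycle consisting only of corners. It has at least three vertices, so it contains both corners $A,B$ belonging to one side of $S$, say the side of $e_0$. The sum of the intervals on this cycle is an interval of length at least $2-\omega_A-\omega_B$. Its distance from the integers is therefore at most

$$\epsilon=\max\bigl(0,\tfrac12(\omega_A+\omega_B-1)\bigr).$$

So we can arrange that failure occurs only at $A$, or only at $B$, as we wish, and with probability at most $\epsilon$.

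If $\epsilon=0$ we are done. Otherwise let $\eta_A=\Pr(\mathcal G,e_0\in Y_A)$ and $\eta_B=\Pr(\mathcal G,e_0\in Y_B)$, where $p$ is now fixed. By our hypothesis on $e_0$,

$$\eta_A+\eta_B\ \ge\ \tfrac23-\tfrac43\bigl(1-\tfrac12(\omega_A+\omega_B)\bigr)=\tfrac43\epsilon.$$

Place the possible failure at $A$ or $B$ with probabilities proportional to $\eta_A$ and $\eta_B$. The two failure events are disjoint, and have probabilities at most $\eta_A$ and $\eta_B$. We can therefore couple the representatives with $\mathcal G,e_0,e_1$ so that these events lie inside $\{\mathcal G,e_0\in Y_A\}$ and $\{\mathcal G,e_0\in Y_B\}$, respectively. Then every failure of condition 1 satisfies condition 2. □

## 3 Results

**Theorem 7** *If $x$ is a locally half-integer point of the $SEP$ polytope, then $\frac43x$ dominates a convex combination of 2-edge connected spanning multi-subgraphs.*

**Proof** Let $\mathcal P$ be a partition of $V$ into $\{r\}$ and members of $\mathcal H$. For a multiset $H$ of edges between different parts, let $H/\mathcal P$ be the multigraph obtained by shrinking the parts. Call a non-singleton part $S$ *linked* if $H/\mathcal P$ has a cycle through $S$ whose two edges at $S$ lie in different sides.

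We maintain a partition $\mathcal P$ and a random multiset $H$ such that

- (a) each edge $e$ occurs at most $\frac43x_e$ times in expectation;
- (b) $H/\mathcal P$ is always 2-edge connected;
- (c) every non-singleton part is linked with probability at least $\frac23$.

Initially the parts are $\{r\}$ and $V\setminus\{r\}$, and $H$ contains one edge from each side of $V\setminus\{r\}$, chosen according to $x$. When all parts are singletons, (a) and (b) give the theorem.

So let $S$ be a non-singleton part. Using additional randomness if needed, choose an event $\mathcal G$ of probability exactly $\frac23$ on which $S$ is linked. On $\mathcal G$, fix a linking cycle, and let $e_0,e_1$ be its edges in the two sides of $S$. By (a), $\Pr(\mathcal G,e_i=e)\le\frac43x_e$.

We replace $S$ by its children and add edges between them, none of which was used before. The added edges will always connect the children, so other parts that were linked remain linked.

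*Case 1: $S$ is binary, with children $A$ and $B$.* Let $F$ be the set of edges between $A$ and $B$, and let $e_0$ meet $A$. If $A$ is a singleton, put $a=0$ and $u=0$. Otherwise name the sides of $A$ as $A_0,A_1$, so that $\lambda=x(F\cap A_1)\le\frac12$. Put $a(f)=i$ for $f\in F\cap A_i$, and put $u=1$ exactly when $e_0\in A_0$. Since $x(A_0\setminus F)=\lambda$, we have $\Pr(\mathcal G,u=1)\le\frac43\lambda$. Define $b$ and $v$ in the same way from $B$ and $e_1$.

Add the edges given by Lemma 5. This preserves (a). On $\mathcal G$, the single added edge lies on the extension of the linking cycle. Otherwise the two added edges form a cycle between $A$ and $B$. Thus (b) holds. In the first case a non-singleton $A$ is linked if $a(f)=u$, and in the second if $a(f)\ne a(f')$. The same applies to $B$, so Lemma 5 gives (c).

*Case 2: $S$ is large.* Choose representatives by Lemma 6. At each child satisfying condition 1, divide the incident edges of $G_S$ into two classes according to the sides containing their representatives. Given these classes, choose a subgraph of $G_S$ by Lemma 4, and add the representatives of its edges to $H$.

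Each edge is added with probability $\frac23\cdot2x_e$, so (a) holds. The added edges form a 2-edge connected graph on the children, so (b) holds.

Now condition on everything chosen before applying Lemma 4. A child satisfying condition 1 is linked with probability at least $\frac23$. Any other non-singleton child $A$ satisfies condition 2, say with the edge $e_0$. The linking cycle of $S$ then gives a path which leaves $A$ by $e_0$, runs outside $S$, and enters a different corner by $e_1$. The added edges contain a path from that corner to $A$. Its last edge is a representative, and so lies in the side of $A$ not containing $e_0$. Hence $A$ is linked with certainty. This proves (c). □

For 3-edge connectivity, a single transportation problem handles all levels of the hierarchy at once.

**Theorem 8** *If $x$ is a locally half-integer point of the $SEP$ polytope, then $2x$ is a convex combination of 3-edge connected spanning multi-subgraphs.*

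**Proof** Replace each edge $e$ of the support by two opposite arcs of value $x_e$. Partition the arcs into groups as follows.

- For a binary set with children $A,B$, the arcs from $A$ to $B$ form one group and those from $B$ to $A$ form another. Each has value 1.
- For a large set $S$ and an edge $h$ of $G_S$, both orientations of all edges in $E_h$ form one group, of value 1.
- The arcs leaving $r$ form one group and those entering $r$ form another. Each has value 2.

Partition the arcs a second time according to their heads. Each class of this partition has value 2. The equations prescribing these group and class totals have the incidence matrix of a bipartite graph, which is totally unimodular. Our vector of arc values is therefore a convex combination of nonnegative integer vectors with the same totals.

Let $D$ be the digraph given by one of these vectors, and let $\emptyset\ne U\subseteq V\setminus\{r\}$. We show that at least three arcs of $D$ cross $\delta(U)$.

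The arcs of $D$ between the children of any $S\in\mathcal H$ form an orientation of $G_S$. Suppose $U$ meets $j_S\ge1$ children of $S$. Since $G_S^+$ is 4-regular and 4-edge connected, these children span at most $2(j_S-1)$ edges. The numbers $j_S-1$ sum to $|U|-1$ over the non-singleton sets meeting $U$. Thus at most $2|U|-2$ arcs lie inside $U$. As every vertex has in-degree 2, at least two arcs enter $U$.

If $U=V\setminus\{r\}$, then two arcs also leave $U$. Otherwise take a minimal $S\in\mathcal H$ that meets both $U$ and its complement. Each child of $S$ lies entirely inside or outside $U$. If $S$ is large, Lemma 2 gives three crossing arcs. If $S$ is binary, $D$ has an arc from the child inside $U$ to the child outside $U$, in addition to the two entering arcs. □

**Corollary 9** *Let $c$ be a metric cost function for which $SEP$ has a locally half-integer optimal solution. Then*

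$$opt(2EC)\le\tfrac43\,opt(2EC^{LP})\qquad\text{and}\qquad opt(3EC)\le\tfrac43\,opt(3EC^{LP}).$$

*For $3EC$, the constant $\frac43$ is best possible over these cost functions.*

**Proof** We have $opt(2EC^{LP})=opt(SEP)$ and $opt(3EC^{LP})=\frac32opt(SEP)$. So the bounds follow from Theorems 7 and 8.

For the last statement, take the shortest path metric of a cycle with $n$ unit edges. The cycle itself is optimal for $SEP$, so $opt(3EC^{LP})=\frac32n$. Any solution of $3EC$ can be rerouted onto the cycle at the same cost. Any two cycle edges then have total multiplicity at least 3, so the cost is at least $2n-1$. □

Table 1 compares these bounds with the earlier ones.

Table 1: Upper bounds on the ratio, by type of optimal solution of $SEP$.

| Optimal solution | $2EC$ | $3EC$ |
|---|---|---|
| half-integer | $4/3$ [5] | $4/3$ (take $2x$) |
| locally half-integer | $4/3$ (Theorem 7) | $4/3$, best possible (Theorem 8) |
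| arbitrary | $3/2-\varepsilon$ [11] | $5/3-\frac23\varepsilon$ [7, 11] |

Finally we return to the values $\alpha2EC_n$ studied in [1]. The next result needs no assumption on the optimal solution.

**Theorem 10** *For every $n\ge3$, $\alpha2EC_n<\alpha2EC$.*

**Proof** By [1], each $\alpha2EC_n$ is attained by a metric cost function, and $\alpha2EC>1$. Suppose that a metric $c$ attains $\alpha2EC$, with $n$ as small as possible. All costs are positive, since contracting an edge of cost zero changes neither optimum. Put $I=opt(2EC)$ and $L=opt(SEP)$.

Every extreme point of the $SEP$ polytope has an edge of value 1 [4]. Choose an optimal extreme point $x$ and an edge $st$ with $x_{st}=1$, and put $\rho=c_{st}$. Then $0<\rho<L<I$.

Take $m\ge3$ copies of $K_n-st$, and cyclically identify the vertex $t$ of each copy with the vertex $s$ of the next. Give all other pairs their shortest path cost, so that we need only consider solutions using edges of the copies.

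The copies of $x$ form a feasible solution of $2EC^{LP}$ of cost $m(L-\rho)$. Indeed, a cut separating the identified vertices separates $s$ from $t$ in at least two copies, and has value at least 1 in each. Any other cut has value at least 2 in some copy.

Now consider an integer solution. Within each copy, every cut not separating $s$ from $t$ has at least two edges. At most one copy has an empty cut separating $s$ from $t$, since otherwise the solution would be disconnected. In each of the other copies, adding $st$ gives a 2-edge connected spanning multi-subgraph. The cost is therefore at least $(m-1)(I-\rho)$. Letting $m\to\infty$ gives

$$\alpha2EC\ \ge\ \frac{I-\rho}{L-\rho}\ >\ \frac IL,$$

a contradiction. □

By Theorem 7, a counterexample to Conjecture 1 must have, in every hierarchy of every optimal solution of $SEP$, a set with at least three children that violates (1). We have not been able to treat such sets in general. We expect that Theorem 8 holds for them as well, as it would under the conjecture studied in [6], and we close with the resulting statement.

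**Conjecture 11** *$\alpha3EC=\frac43$.*
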